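# Limits of empirical Bayes scaling for spline priors when the design density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the white noise model, choosing the scale of a Gaussian prior by marginal likelihood compensates for any excess of the prior regularity $\alpha$ over the true regularity $\beta$, and for a deficit of at most $1/2$. We show that in regression the first property also has a sharp limit. We consider integrated Brownian motion priors ($\alpha=1/2,3/2,\dots$), Hölder regression functions on $[0,1]$, known noise variance, and $L^2$ loss under the distribution of the covariates. If $\alpha-1/2<\beta\le\alpha+1/2$, the posterior contracts at the rate $n^{-\beta/(1+2\beta)}$ for every bounded design density. If $|\alpha-\beta|>1/2$, it loses a power of $n$ for a fixed smooth density and a fixed truth, and if $\alpha>2\beta+1/2$ it can diverge. Hierarchical Bayes with an inverse Gamma hyperprior behaves identically. As a consequence we obtain two asymptotically equivalent experiments such that the same prior and tuning method are rate-optimal in one and inconsistent in the other, for the same loss.

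**AMS subject classifications:** Primary 62G08, 62G20; secondary 62C12.

**Keywords and phrases:** Adaptation, marginal likelihood, smoothing spline, random design, asymptotic equivalence, rate of contraction.

## 1. Introduction

The scale of a Gaussian process prior acts as a smoothing parameter, and it is routinely chosen by maximizing the marginal likelihood. For integrated Brownian motion the posterior mean is a smoothing spline, and this choice goes back to Wahba [15, 16].

Szabó, van der Vaart and van Zanten [12] determined what the method achieves in the white noise model. A prior of regularity $\alpha$ adapts to every regularity $\beta<\alpha+1/2$, and gains nothing from regularity beyond $\alpha+1/2$. In terms of rates there is thus no penalty for taking $\alpha$ large. They expected similar behaviour for discretely observed signals, but pointed out that it would not follow from equivalence of experiments.

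Later work supports this expectation. Regression with a fixed design was treated by Sniekers and van der Vaart [11], Rousseau and Szabó [9], and Serra and Krivobokova [10]. Agapiou and Savva [1] obtained adaptation results for $p$-exponential priors in white noise, and Durastanti [4] considered selection from a finite grid under a uniform random design. For general random designs, rates for Gaussian priors of fixed scale are in [14]. Distribution-free results for splines, as in [6], truncate the estimator, and already in linear regression truncation is known to matter [7]. We know of no earlier determination of the adaptation range of the untruncated empirical Bayes posterior when the design density may vanish.

We determine this range for spline priors. At the design points the picture of [12] is correct. For the prediction error, and over all bounded design densities, the range shrinks to the symmetric window $|\alpha-\beta|\le1/2$, with a logarithmic factor in our bound at $\beta=\alpha-1/2$. For $\alpha>\beta+1/2$ there is a design for which no choice of scale gives the minimax rate. Empirical Bayes then does strictly worse than a suitable deterministic scale. It can even diverge, while the deterministic scale remains consistent.

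The reason is that the likelihood selects a scale of order $\tau_n=n^{(\alpha-\beta)/(1+2\beta)}$ to fit the bulk of the data. A long interval of design probability about $1/n$ may contain no observations, and the posterior variance there is about $\tau_n^2$. This contributes $\tau_n^2/n$ to the squared error. It is therefore essential that the loss is not truncated.

The harder part is to show that nothing worse happens for any bounded density. We do so by proving that the spline weights decay geometrically across a partition adapted to the design. Such decay is classical for spline projections [3] and for smoothing splines with regular designs [8]. Our proof uses the hole-filling device of Widman [17]. We also use an exchangeability argument for leverages, in the spirit of [5, 7].

Section 2 states the results and Section 3 gives examples. The proofs are in Sections 4–7. We do not treat other values of $\alpha$, higher dimensions, or an unknown noise variance.

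Throughout, $L=\log n$. We write $a\lesssim b$ if $a\le Cb$ for a constant that may depend on the prior, the true function and the design density, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Main results

### 2.1. Setup

Let $G$ be a fixed distribution on $[0,1]$ with a bounded density $g$, and let $\|f\|_G^2=\int f^2\,dG$. We observe the pairs $(T_i,Y_i)$, where
$$Y_i=f_0(T_i)+Z_i,\qquad i=1,\dots,n,\tag{2.1}$$
and the $Z_i$ are independent standard normal variables. In the *random design* the $T_i$ are i.i.d. from $G$ and independent of the errors. In the *quantile design* $T_i=G^{-1}(i/n)$. For comparison we also consider the *white noise model*
$$dY_t=f_0(t)\,dG(t)+n^{-1/2}\,dB_{G(t)},\tag{2.2}$$
with $B$ a Brownian motion. The design measure is $N=\sum_i\delta_{T_i}$ in (2.1) and $N=nG$ in (2.2).

Fix an integer $m\ge1$ and put $\alpha=m-1/2$. The prior $\Pi_\tau$ is the law of $\tau W$, where
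$$W_t=\sum_{j<m}\xi_j\frac{t^j}{j!}+\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\,dB'_s$$
for independent standard normal $\xi_j$ and an independent Brownian motion $B'$. This process has regularity $\alpha$. Its reproducing kernel Hilbert space $H$ is the Sobolev space of order $m$, with
$$\|v\|_H^2=\sum_{j<m}v^{(j)}(0)^2+\int_0^1(v^{(m)})^2 .$$
Let $\hat\tau_n$ maximize the log marginal likelihood $\ell_n$ over $[0,\infty)$. A maximizer exists with probability tending to one. The *empirical Bayes posterior* is $\Pi_\tau(\cdot\,|\,Y)$ evaluated at $\tau=\hat\tau_n$.

A posterior *contracts at rate* $r_n$ if its mass on $\{\|f-f_0\|\le M_nr_n\}$ tends to one in probability for every $M_n\to\infty$. We call $r_n$ a *lower bound* if this mass tends to zero in probability for every $M_n\to0$. The norm is $\|\cdot\|_G$ unless stated otherwise.

Let $C^\beta$ consist of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder of order $\beta-\lceil\beta\rceil+1$. For $0<\beta\le m$ put
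$$\nu_n=n^{1/(1+2\beta)},\qquad \varepsilon_n=\nu_n^{-\beta},\qquad \tau_n=\nu_n^{\alpha-\beta}.$$
Thus $n\tau_n^2=\nu_n^{2m}$ and $n\varepsilon_n^2=\nu_n$. Lower bounds will be proved under the following condition.

**Condition (R).** The density $g$ is bounded away from zero on some interval $I_0$. If $\beta=m$, then $\|f_0\|_G>0$. If $\beta<m$, then for some $c>0$ and all intervals $I\subset[0,1]$,
$$\inf_{\deg q<m}\ \sup_I|f_0-q|\ge c|I|^\beta,\tag{2.3}$$
the infimum being over polynomials.

Inequality (2.3) says that $f_0$ is nowhere smoother than $\beta$. It plays the role of the lower bound on the Fourier coefficients in [12].

### 2.2. Main results

The first theorem shows that neither the selected scale nor the rate at the design points distinguishes between the three observation schemes.

**Theorem 2.1.** *Let $f_0\in C^\beta$ with $0<\beta\le m$. In each of the three schemes $\hat\tau_n\lesssim\tau_n$ with probability tending to one, and the empirical Bayes posterior contracts at rate $\varepsilon_n$ in $L^2(N/n)$. Under (R), also $\hat\tau_n\gtrsim\tau_n$ with probability tending to one.*

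In the white noise model the norm of $L^2(N/n)$ is $\|\cdot\|_G$. In regression the passage to $\|\cdot\|_G$ produces a second term. Define
$$a_n=G^{-1}\Big(\frac1{nL}\Big),\qquad V_n=\int_0^{a_n}(a_n-x)^{2\alpha}\,dG(x).$$

**Theorem 2.2.** *Let $f_0\in C^\beta$ with $0<\beta\le m$. In the random design the empirical Bayes posterior contracts at rate*
$$\varepsilon_n+L^3\tau_n/\sqrt n .$$
*Under (R), the sequence $\varepsilon_n+\tau_n\sqrt{V_n}$ is a lower bound, in both the random and the quantile design.*

The two bounds agree up to logarithms for
$$G_*(t)=e^{1-1/t},$$
which has a smooth unimodal density. Indeed, its quantiles of orders $1/(2nL)$ and $1/(nL)$ are at a distance of order $L^{-2}$, so that
$$V_n\gtrsim n^{-1}L^{1-4m}.\tag{2.4}$$
Since $\tau_n/\sqrt n=n^{(\alpha-2\beta-1/2)/(1+2\beta)}$, we arrive at the following description of the adaptation range.

**Corollary 2.3.** *Consider the random design and let $\beta>0$.*

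1. *If $\alpha-1/2<\beta\le\alpha+1/2$, the empirical Bayes posterior contracts at rate $n^{-\beta/(1+2\beta)}$ for every bounded $g$ and every $f_0\in C^\beta$. For $\beta=\alpha-1/2$ this holds up to a factor $L^3$.*
2. *If $|\alpha-\beta|>1/2$ and $G=G_*$, then $n^{\eta-\beta/(1+2\beta)}$ is a lower bound for some $f_0\in C^\beta$ and $\eta>0$.*
3. *If $\alpha>2\beta+1/2$ and $G=G_*$, then $n^\eta$ is a lower bound for some $f_0\in C^\beta$ and $\eta>0$.*

The failure for smooth priors is due partly to the family of priors and partly to the marginal likelihood.

**Theorem 2.4.** *Consider the random design and $f_0\in C^\beta$ with $0<\beta<\alpha-1/2$. For every bounded $g$, the posterior with the deterministic scale $\tau=n^{1/(4\alpha)}$ contracts at rate $L^3n^{-\beta/(2\alpha)}$. On the other hand, if $G=G_*$ and (2.3) holds, then in probability*
$$\sup_{\tau\ge0}\Pi_\tau\big(\|f-f_0\|_G\le L^{-2m}n^{-\beta/(m+\beta)}\,\big|\,Y\big)\to0 .$$

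In this range $m+\beta>1+2\beta$. Hence no data-driven scale and no hyperprior restores the rate $\varepsilon_n$. The deterministic scale is nevertheless always consistent, and its rate is faster than $\tau_n/\sqrt n$ by a power of $n$. We do not determine the exact rate of the best scale.

### 2.3. Hierarchical Bayes

Integrating over the scale does not change the conclusions.

**Theorem 2.5.** *Let $\tau^2$ have a fixed inverse Gamma prior. Then the contraction rates and lower bounds of Theorems 2.1 and 2.2 and Corollary 2.3 hold for the hierarchical posterior, under the same conditions.*

## 3. Some examples

### 3.1. Functions and designs

For non-integer $\beta<m$ and $b>1$, the function $f_0(t)=\sum_{j\ge0}b^{-j\beta}\cos(b^jt)$ belongs to $C^\beta$. It satisfies (2.3) if $b$ is large. To see this, take the $m$th difference with step $\pi b^{-j}$, starting at a multiple of this step. The $j$th term contributes $\pm2^mb^{-j\beta}$. The other terms together contribute at most
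$$b^{-j\beta}\Big(\frac{2^m}{b^\beta-1}+\frac{\pi^m}{b^{m-\beta}-1}\Big).$$
The difference annihilates polynomials of degree less than $m$, and it fits inside any interval of length $(m+1)\pi b^{-j}$. This gives (2.3).

Corollary 2.3 now follows from Theorem 2.2 and (2.4). For $\beta<\alpha-1/2$ we use this function, with a slightly larger exponent if $\beta$ is an integer. For $\beta>m$ we take $f_0=1$ and apply the theorem with regularity $m$.

The density need not vanish to infinite order. For $G(t)=t^{1+\gamma}$ we have $V_n\asymp(nL)^{-1-2\alpha/(1+\gamma)}$. If $\gamma>2\beta$, then $\tau_n\sqrt{V_n}\to\infty$ for all sufficiently large $\alpha$.

### 3.2. Equivalent experiments

Take $G=G_*$ and $\beta>1/2$. Over any ball of $C^\beta$, the quantile design is asymptotically equivalent to (2.2), by the following argument of Brown and Low [2].

Put $T_0=0$ and replace $f_0$ in (2.2) by the step function equal to $f_0(T_i)$ on $(T_{i-1},T_i]$. The variables $n(Y_{T_i}-Y_{T_{i-1}})$ are then sufficient and have the law (2.1). The Kullback–Leibler divergence caused by the replacement is at most a multiple of
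$$\sum_i(T_i-T_{i-1})^{2(\beta\wedge1)}\le\max_i(T_i-T_{i-1})^{2(\beta\wedge1)-1}\to0 .$$

Now let $m=3$ and $1/2<\beta<1$, and take $f_0$ from Section 3.1. In the white noise model the empirical Bayes posterior contracts at the minimax rate $\varepsilon_n$, by Theorem 2.1. In the equivalent regression model it leaves every bounded subset of $L^2(G)$, by Theorem 2.2.

### 3.3. The posterior mean

The lower bound in Theorem 2.2 comes from the spread of the posterior. For less regular designs the posterior mean $\hat f_\tau$ fails as well.

**Proposition 3.1.** *Let $m\ge2$ and $\beta<\alpha$, and let $f_0\in C^\beta$ satisfy (2.3). There are a bounded density $g$ and a constant $c$ such that, in the random design,*
$$\limsup_{n\to\infty}\mathrm P\Big(\|\hat f_{\hat\tau_n}-f_0\|_G^2\ge\frac{\tau_n^{2-1/\alpha}}{nL^c}\Big)>0 .$$

For cubic splines ($m=2$) the estimator can thus be suboptimal when $\beta<3/4$, and inconsistent when $\beta<3/10$.

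## 4. Proof of Theorem 2.1

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $W$ in $L^2(N)$. They are the min-max values of $\int v^2dN/\|v\|_H^2$. Let $\mu_k$ be the coordinates of $f_0$ in the eigenbasis. Given the design, the data have coordinates $\mu_k+Z_k$, where we again write $Z_k$ for independent standard normal variables.

Put $w_k=\tau^2\lambda_k/(1+\tau^2\lambda_k)$. Up to a term free of $\tau$ we have $-2\ell_n=\Psi+Q+\Xi$, where
$$\Psi(\tau)=\sum_k\big(\log(1+\tau^2\lambda_k)-w_k\big)\ge\tfrac12\sum_kw_k^2,$$
$$Q(\tau)=\sum_k(1-w_k)\mu_k^2=\min_{v\in H}\Big(\frac{\|v\|_H^2}{\tau^2}+\int(v-f_0)^2dN\Big),$$
$$\Xi(\tau)=2\sum_k(1-w_k)\mu_kZ_k-\sum_kw_k(Z_k^2-1).$$
Decompositions of this type are also used in [11]. The function $\Psi$ increases to infinity and $Q$ decreases. The posterior mean has coordinates $w_k(\mu_k+Z_k)$, whence
$$\frac{\|\hat f_\tau\|_H^2}{\tau^2}+\int(\hat f_\tau-f_0)^2dN=Q(\tau)+\sum_kw_kZ_k^2 .\tag{4.1}$$
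For $\tau=0$ the first term is read as zero.

Fix $\kappa\in(1/(1+2\beta),1)$. We work on the event that all intervals with $|I|\ge n^{-\kappa}$ satisfy
$$N(I)\lesssim n|I|,\qquad\text{and, under (R),}\quad N(I)\gtrsim n|I|\ \text{ if } I\subset I_0.\tag{4.2}$$
In the random design its probability tends to one, by Bernstein's inequality applied to a grid. In the other schemes (4.2) is immediate.

### 4.1. Bounds on $\Psi$ and $Q$

For an integer $J$ (with $J\le n$ in regression), split $[0,1]$ into at most $2J$ intervals of length at most $1/J$ and mass at most $2n/J$. If $v$ and its first $m-1$ derivatives vanish at the left endpoints, Taylor's formula gives $\int v^2dN\le2nJ^{-2m}\|v\|_H^2$. These are at most $2mJ$ linear constraints, and $\lambda_1\lesssim n$. Hence $\lambda_k\lesssim nk^{-2m}$, and
$$\Psi(\tau)+\sum_kw_k\lesssim(n\tau^2)^{1/(2m)}.\tag{4.3}$$

Conversely, let $J\asymp\nu_n$ and use $J$ equal intervals. By (4.2) a fixed fraction of them has mass at least $n/(2J)$. Keep every third of these. For each, take a smooth bump that equals one on the interval, is supported on its triple, and has squared $H$-norm $\lesssim J^{2\alpha}$. The bumps are orthogonal in $H$ and in $L^2(N)$, so a fixed multiple of $J$ eigenvalues are $\gtrsim nJ^{-2m}$. Therefore
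$$\Psi(\tau)\gtrsim J\qquad\text{if }n\tau^2\ge J^{2m},\tag{4.4}$$
with a constant that does not depend on $J/\nu_n$.

To approximate $f_0$, fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given arbitrary knots $0=t_0<t_1<\cdots$, let $q_j$ be the Taylor polynomial of $f_0$ at $t_j$ of degree $\lceil\beta\rceil-1<m$. On $I=[t_j,t_{j+1}]$ put
$$\tilde f(t)=q_j(t)+\chi\Big(\frac{t-t_j}{|I|}\Big)\big(q_{j+1}(t)-q_j(t)\big).$$
The function $\tilde f$ is smooth, agrees with $f_0$ at the knots, and has bounded derivatives at $0$. Since $|q_{j+1}-q_j|\lesssim|I|^\beta$ on $I$, Markov's inequality for polynomials gives
$$\sup_I|\tilde f-f_0|\lesssim|I|^\beta,\qquad\int_I(\tilde f^{(m)})^2\lesssim|I|^{2\beta-2\alpha}.\tag{4.5}$$
Taking $\lceil(n\tau^2)^{1/(2m)}\rceil$ equal intervals, we obtain
$$Q(\tau)\lesssim n(n\tau^2)^{-\beta/m}\qquad\text{if }n\tau^2\ge1.\tag{4.6}$$

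Next assume (R) with $\beta<m$, and let $J\to\infty$ with $J\lesssim\nu_n$. Consider an interval $I\subset I_0$ of length $1/J$ and a polynomial $q$ of degree less than $m$. Rescaled to $[0,1]$, the function $J^\beta(f_0-q)$ has supremum norm $s\ge c$. It is the sum of a Taylor remainder of bounded $C^\beta$-norm and a polynomial, so its $C^\beta$-norm is $\lesssim s$. Its modulus therefore exceeds $s/2$ on an interval of fixed length, and (4.2) yields
$$\int_I(f_0-q)^2dN\gtrsim nJ^{-1-2\beta}.$$
For $v\in H$, apply this to the Taylor polynomial $q$ of $v$, for which $\int_I(v-q)^2dN\lesssim nJ^{-2m}\int_I(v^{(m)})^2$. Summing over disjoint intervals gives
$$nJ^{-2\beta}\lesssim\int(v-f_0)^2dN+nJ^{-2m}\|v\|_H^2,\qquad v\in H.\tag{4.7}$$
In particular $Q(\tau)\gtrsim nJ^{-2\beta}$ if $n\tau^2\le J^{2m}$.

Under (R) with $\beta=m$ we have instead, with probability tending to one,
$$n\lesssim\int f_0^2\,dN\lesssim\int(v-f_0)^2dN+n\|v\|_H^2,\qquad v\in H,$$
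so that $Q(\tau)\gtrsim n/(1+n\tau^2)$.

### 4.2. Fluctuations of the likelihood

Put $D=\Psi+Q+\nu_n$. We claim that
$$\sup_{\tau\ge0}|\Xi(\tau)|/D(\tau)\to0\quad\text{in probability}.\tag{4.8}$$
Let primes denote derivatives in $t=\log\tau$. Then $w_k'=2w_k(1-w_k)$, $\Psi'=2\sum w_k^2$ and $|D'|\le4D$. Given the design, $\mathrm E\,\Xi^2+\mathrm E\,\Xi'^2\lesssim\Psi'+Q$. On a half-line $\sup F^2\le2\int(F^2+F'^2)$, and hence
$$\mathrm E\sup_{\tau\ge1/n}\frac{\Xi^2}{D^2}\lesssim\int_{-L}^\infty\frac{\Psi'+Q}{D^2}\,dt\lesssim\frac L{\nu_n}.$$
For the last step, the term with $\Psi'$ is at most $\int d\Psi/(\Psi+\nu_n)^2\le1/\nu_n$. For $\tau\le\tau_n$ we use $Q/D^2\le1/\nu_n$. For $\tau>\tau_n$ we use $Q/D^2\lesssim\nu_n^{-1}(\tau/\tau_n)^{-2\beta/m}$, which follows from (4.6).

For $\tau\le1/n$ we have $\sum w_k\lesssim1/n$, while $|\mu_k|\lesssim\sqrt n$. By monotonicity of the $w_k$, it follows that $\mathrm E\sup_{\tau\le1/n}|\Xi(\tau)-\Xi(1/n)|\to0$. Also $D(1/n)\le D(\tau)+o(1)$ in this range. This proves (4.8).

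### 4.3. Conclusion

By (4.3) and (4.6), $D(\tau_n)\lesssim\nu_n$. By (4.8), with probability tending to one $\hat\tau_n$ exists and $D(\hat\tau_n)\le2D(\tau_n)$. For a large constant $C_0$ it then belongs to
$$\Lambda_n=\{\tau\ge0:D(\tau)\le C_0\nu_n\}.$$
Taking $J/\nu_n$ large in (4.4) shows that $\tau\lesssim\tau_n$ on $\Lambda_n$. Under (R), the lower bounds on $Q$, with $J/\nu_n$ small if $\beta<m$, show that $\tau\gtrsim\tau_n$ on $\Lambda_n$.

Finally, by (4.1), the posterior expectation of $\int(f-f_0)^2dN$ is at most $Q(\tau)+\sum w_k(Z_k^2+1)$. By (4.3) and monotonicity of the $w_k$, this is $O_P(\nu_n)$ uniformly on $\Lambda_n$. Markov's inequality completes the proof. ∎

## 5. Proof of Theorem 2.2

For $\tau>0$ equip $H$ with the quadratic form
$$\mathcal E_\tau(v)=\tau^{-2}\|v\|_H^2+\sum_iv(T_i)^2 .$$
The posterior covariance is the reproducing kernel of this form. Thus the posterior variance at $x$ is
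$$\sigma_\tau^2(x)=\sup_{v\ne0}\frac{v(x)^2}{\mathcal E_\tau(v)}\lesssim\tau^2.\tag{5.1}$$
It increases with $\tau$, while $\sigma_\tau/\tau$ decreases. By Markov's inequality and Lemma A.1, it suffices to bound the posterior risk
$$\mathcal R(\tau)=\|\hat f_\tau-f_0\|_G^2+\int\sigma_\tau^2\,dG$$
from above and below, uniformly on $\Lambda_n$.

### 5.1. The lower bound

Under (R) we have $\tau\gtrsim\tau_n$ on $\Lambda_n$. A bump $v$ of height one and width $1/\nu_n$ at $x$ has $\mathcal E_\tau(v)\lesssim n/\nu_n$, by (4.2). Hence $\mathcal R(\tau)\gtrsim\varepsilon_n^2$.

With probability tending to one, $[0,a_n]$ contains no design point. For $x<a_n$, inserting $v(t)=1-\chi((t-x)/(a_n-x))$ in (5.1) gives $\sigma_\tau^2(x)\gtrsim\tau^2(a_n-x)^{2\alpha}$. Consequently
$$\mathcal R(\tau)\gtrsim\tau^2V_n\qquad\text{for all }\tau\ge0,\tag{5.2}$$
which proves the lower bound.

In the rest of this section the design is random. We prove the upper bound in a form that also serves for Theorem 2.4. Let $\nu=n^a$ for a fixed $0<a\le1/(1+2\beta)$, and put
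$$\bar\tau^2=\nu^{2m}/n,\qquad\zeta=\nu^{\alpha-\beta}.$$
Note that $\zeta^2/\bar\tau^2=n\nu^{-1-2\beta}\ge1$.

**Proposition 5.1.** *For every constant $M$,*
$$\sup\big\{\mathcal R(\tau):\tau\le M\bar\tau,\ Q(\tau)\le Mn\nu^{-2\beta}\big\}=O_P\big(\nu^{-2\beta}+L^6\zeta^2/n\big).$$

For $\nu=\nu_n$ we have $\zeta=\bar\tau=\tau_n$, and for large $M$ the supremum covers $\Lambda_n$. The proposition therefore gives the upper bound of the theorem.

### 5.2. Points of large leverage

Let $n'=\lfloor n/2\rfloor$. To a pair $(v,c)\in H\times\mathbb R$ associate the function $u=v-cf_0$, and define
$$\|(v,c)\|_\tau^2=\frac{\|v\|_H^2}{\tau^2}+\nu c^2+\sum_{i\le n'}u(T_i)^2,\qquad S_\tau^2(x)=\sup_{(v,c)\ne0}\frac{u(x)^2}{\|(v,c)\|_\tau^2}.$$
Then $\sigma_\tau^2\le S_\tau^2\lesssim\tau^2+1/\nu$.

**Lemma 5.2.** *For all $\tau,t>0$,*
$$\mathrm E\,G(S_\tau^2>t)\lesssim\frac1n\Big(1+\frac1t\Big)\Big(1+\Big(\frac{\tau^2}t\Big)^{1/(2\alpha)}\Big).$$

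*Proof.* Let $\mathcal P$ be the span of $f_0$ and the polynomials of degree less than $m$. Every nonempty finite set $F\subset[0,1]$ has a subset $F'$ of at most $m+1$ points such that
$$|q(x)|\le\sum_{y\in F'}|q(y)|,\qquad q\in\mathcal P,\ x\in F.$$
Indeed, take a basis of $\mathcal P|_F$, choose $F'$ to maximize the modulus of its evaluation determinant, and apply Cramer's rule.

Adjoin to $T_1,\dots,T_{n'}$ an independent point with law $G$, and split $[0,1]$ into $J$ equal intervals. From the points in each interval remove such a subset $F'$, and repeat this on the remaining points, $k$ times in all. At most $(m+1)kJ$ points are removed.

On each interval, $u=v-cf_0$ is within $J^{-\alpha}\|v\|_H$ of an element of $\mathcal P$. So if $x$ is a point that was not removed, each of the $k$ subsets $F'$ from its interval satisfies
$$|u(x)|\le\sum_{y\in F'}|u(y)|+(m+2)J^{-\alpha}\|v\|_H .$$
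Square and average over the subsets. This shows that $S_\tau^2(x)$, computed from the other $n'$ points, is at most $C(1/k+\tau^2J^{-2\alpha})$. By exchangeability, the adjoined point violates this bound with probability at most $(m+1)kJ/(n'+1)$. Now take $k=\lceil2C/t\rceil$ and $J=\lceil(2C\tau^2/t)^{1/(2\alpha)}\rceil$. ∎

We integrate this bound over $t\ge\nu/n$, and separately over $t\ge1$. In both cases only $t\lesssim\tau^2$ contributes to the tail of $\sigma_\tau^2$, by (5.1). Since $2\alpha\ge1$, we obtain, for $\tau\lesssim\bar\tau$,
$$\mathrm E\int\sigma_{\bar\tau}^2\,dG\lesssim\frac{\nu+L\bar\tau^2}n,\qquad\mathrm E\int(\sigma_\tau^2-1)_+\,dG\lesssim\frac{L\tau^2}n.\tag{5.3}$$

### 5.3. Pointwise bounds for the posterior mean

Write $\hat f_\tau=\bar f_\tau+U_\tau$, where $\bar f_\tau$ is the posterior mean for noiseless data. Let $K_x$ represent evaluation at $x$ in $H$, and put $\Gamma=\sum_iK_{T_i}\otimes K_{T_i}$ and $C_\tau=(\tau^{-2}+\Gamma)^{-1}$. Then
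$$\sigma_\tau^2(x)=\langle K_x,C_\tau K_x\rangle_H,\qquad U_\tau(x)=\Big\langle K_x,C_\tau\sum_iZ_iK_{T_i}\Big\rangle_H .$$
The derivative of $C_\tau$ in $\log\tau$ is $2\tau^{-2}C_\tau^2$. Given the design, $U_\tau(x)$ and its derivative therefore have variances at most $\sigma_\tau^2(x)$ and $4\sigma_\tau^2(x)$. It follows that
$$\mathrm E\Big(\sup_{\rho/2\le\tau\le\rho}U_\tau(x)^2\,\Big|\,T_1,\dots,T_n\Big)\lesssim\sigma_\rho^2(x).\tag{5.4}$$

The next lemma is the main step. A global Cauchy–Schwarz inequality would give it with $\sqrt\nu$ in place of $\sqrt L$, which loses a power of $n$ as soon as $\alpha>\beta$.

**Lemma 5.3.** *Let $\beta\le\alpha$ and assume (4.2). For all $0<\tau\le M\bar\tau$ and $x\in[0,1]$,*
$$|\bar f_\tau(x)|\lesssim1+\sqrt L\,\zeta\,\sigma_\tau(x)/\tau .$$

*Proof. Step 1: cells.* Let $h=1/\nu$ and $t_0=0$. Let $t_{j+1}$ be the smallest $t\in[t_j+h,1]$ such that
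$$\tau^2(t-t_j)^{2\alpha}N(t_j,t]\ge1,\tag{5.5}$$
and let $t_{j+1}=1$ if there is none. All cells $I=(t_j,t_{j+1}]$, except possibly the last, have length at least $h$ and satisfy (5.5).

Every cell has either $|I|\le h$, or $|I|>h$ and $\tau^2|I|^{2\alpha}N(I^\circ)\le1$, where $I^\circ$ is its interior. In both cases
$$N(I^\circ)|I|^{2\beta}\lesssim\zeta^2/\tau^2.$$
In the first case this follows from (4.2) and $nh^{1+2\beta}=\zeta^2/\bar\tau^2$, and in the second from $\beta\le\alpha$.

Construct $\tilde f$ as in Section 4.1 from these knots, but on the last cell use only the Taylor polynomial at its left endpoint. Then $\tilde f$ is bounded. It agrees with $f_0$ at the knots in $[0,1)$, and almost surely $1$ is not a design point. So (4.5) gives, for every cell,
$$\tau^{-2}\int_I(\tilde f^{(m)})^2+\int_I(\tilde f-f_0)^2dN\lesssim\zeta^2/\tau^2.\tag{5.6}$$
The boundary term $\tau^{-2}\sum_{j<m}\tilde f^{(j)}(0)^2$ obeys the same bound, because $\zeta\ge1$.

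*Step 2: blocks.* Let $b=2m(1+\lceil\log_2\nu\rceil)$. Group the cells into consecutive blocks $B_1,B_2,\dots$, each with between $b+1$ and $2b+1$ cells. If there are at most $b$ cells, use a single block; then (5.8) below is trivial and we go to Step 4. Put
$$\mathcal E_B(v)=\tau^{-2}\int_B(v^{(m)})^2+\int_Bv^2dN,$$
and include the boundary term in $\mathcal E_{B_1}$, so that $\mathcal E_\tau=\sum_k\mathcal E_{B_k}$. We claim that for every block $B$ and $v\in H$,
$$\sup_B|v^{(l)}|\lesssim\tau|B|^{\alpha-l}\mathcal E_B(v)^{1/2},\qquad0\le l<m.\tag{5.7}$$

By the pigeonhole principle, $B$ contains $2m$ cells that satisfy (5.5) and have lengths in a common range $[d,2d)$. Take every second one. By (5.5) each contains a design point $y$ with $v(y)^2\le\tau^2(2d)^{2\alpha}\mathcal E_B(v)$. The resulting $m$ points are at mutual distances at least $d$. Since $\alpha\ge m-1$, the Lagrange interpolant $q$ of $v$ at these points satisfies
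$$\sup_B|q|\lesssim(|B|/d)^{m-1}\tau d^\alpha\mathcal E_B(v)^{1/2}\le\tau|B|^\alpha\mathcal E_B(v)^{1/2}.$$
Markov's inequality for polynomials bounds the derivatives of $q$. The function $v-q$ has $m$ zeros in $B$, so by Rolle's theorem
$$\sup_B|(v-q)^{(l)}|\le|B|^{\alpha-l}\Big(\int_B(v^{(m)})^2\Big)^{1/2}.$$
This proves (5.7).

*Step 3: geometric decay.* Let $\varphi=C_\tau K_x$. Then $\mathcal E_\tau(\varphi,v)=v(x)$ for all $v\in H$, and $\mathcal E_\tau(\varphi)=\sigma_\tau^2(x)$. Write $e_k=\mathcal E_{B_k}(\varphi)$, and let $x$ lie in the closure of $B_{k_0}$.

For $k>k_0$ let $\chi_k$ be $\chi$ rescaled so that it rises from $0$ to $1$ across $B_k$. Leibniz' rule and (5.7) give $\mathcal E_{B_k}(\chi_k\varphi)\lesssim e_k$. As $\mathcal E_\tau(\varphi,\chi_k\varphi)=\chi_k(x)\varphi(x)=0$, we find
$$\sum_{l>k}e_l=-\mathcal E_{B_k}(\varphi,\chi_k\varphi)\le Ce_k,\qquad\text{hence}\qquad\sum_{l>k}e_l\le\frac C{1+C}\sum_{l\ge k}e_l .$$
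For $1<k<k_0$ the same argument with $1-\chi_k$ applies to the sums over $l<k$. Thus $e_k\lesssim\sigma_\tau^2(x)\,(C/(1+C))^{|k-k_0|}$, and
$$\sum_k\sqrt{e_k}\lesssim\sigma_\tau(x).\tag{5.8}$$

*Step 4: conclusion.* Since $\bar f_\tau(x)=\int\varphi f_0\,dN$ and $\tilde f(x)=\mathcal E_\tau(\varphi,\tilde f)$,
$$\bar f_\tau(x)-\tilde f(x)=\int\varphi\,(f_0-\tilde f)\,dN-\tau^{-2}\langle\varphi,\tilde f\rangle_H .$$
Apply the Cauchy–Schwarz inequality on each block separately. A block has $O(L)$ cells, so by (5.6) the right side is at most a multiple of $\sqrt L(\zeta/\tau)\sum_k\sqrt{e_k}$ in modulus. Now use (5.8). ∎

### 5.4. Uniform bound for the posterior risk

We prove Proposition 5.1. The variance part of $\mathcal R(\tau)$ is controlled by (5.3), since $\sigma_\tau\lesssim\sigma_{\bar\tau}$ for $\tau\le M\bar\tau$. It remains to bound $\|\hat f_\tau-f_0\|_G$.

Let $\rho_j=2^jc_0/L$ and $A_j=\{x:S_{\rho_j}^2(x)\le L^{-2}\}$. Choose $c_0$ so small that $A_0=[0,1]$ for large $n$. Assign to each $\tau\le M\bar\tau$ the smallest $j\ge0$ with $\rho_j\ge\tau$. Only $O(L)$ indices occur.

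*The error on $A_j$.* Condition on $T_1,\dots,T_{n'}$. Apply Lemma A.2 in the space $H\times\mathbb R$ with norm $\|\cdot\|_{\rho_j}$, to the vectors representing the functionals $(v,c)\mapsto1_{A_j}(T_i)u(T_i)$ for $i>n'$. With probability tending to one, for all the indices $j$ and all $(v,c)$,
$$\frac n2\int_{A_j}u^2\,dG\le\|(v,c)\|_{\rho_j}^2+2\sum_{i>n'}u(T_i)^2 .$$
Take $(v,c)=(\hat f_\tau,1)$. By (4.1) and (4.3), uniformly in the $\tau$ under consideration,
$$\int_{A_j}(\hat f_\tau-f_0)^2dG\le\frac4n\Big(\nu+Q(\tau)+\sum_kw_kZ_k^2\Big)=O_P(\nu^{-2\beta}).$$

*The error off $A_j$.* Only $j\ge1$ matters. Such an index occurs for large $n$ only if $\beta\le\alpha$, and it satisfies $1/L\lesssim\rho_j\lesssim\bar\tau\le\zeta$. By Lemma 5.2 and (5.3),
$$\mathrm E\,G(A_j^c)\lesssim\frac{L^2(\rho_jL)^{1/\alpha}}n\lesssim\frac{L^4\rho_j^2}n,\qquad\mathrm E\int_{A_j^c}\sigma_{\rho_j}^2\,dG\lesssim\frac{L^4\rho_j^2}n .$$
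On the event (4.2), Lemma 5.3 shows that every $\tau$ assigned to $j$ satisfies
$$(\hat f_\tau-f_0)^2\lesssim1+\frac{L\zeta^2}{\rho_j^2}\sigma_{\rho_j}^2+\sup_{\rho_j/2\le s\le\rho_j}U_s^2 .$$
The set $A_j$ depends only on the design. So by (5.4) the integral of the right side over $A_j^c$ has expectation $\lesssim L^5\zeta^2/n$. Summing over $j$ gives $L^6\zeta^2/n$. This proves the proposition and Theorem 2.2. ∎

## 6. Proofs of Theorems 2.4 and 2.5

The first assertion of Theorem 2.4 is Proposition 5.1 with $\nu=n^{1/(2\alpha)}$. For this choice $\bar\tau=n^{1/(4\alpha)}$ and $\zeta^2/n=\nu^{-2\beta}$, and (4.6) gives the required bound on $Q(\bar\tau)$.

For the second assertion put $\nu=n^{1/(m+\beta)}$ and $\bar\tau^2=\nu^{2m}/n$. If $\tau\ge\bar\tau$, then (5.2) and (2.4) give $\mathcal R(\tau)\gtrsim\nu^{-2\beta}L^{1-4m}$.

For $\tau\le\bar\tau$, note that $\|\hat f_\tau\|_H^2=\sum w_k^2(\mu_k+Z_k)^2/\lambda_k$ increases with $\tau$. By (4.1), (4.3) and (4.6) at $\bar\tau$, it is $O_P(\nu^{2m-2\beta})$ uniformly in $\tau\le\bar\tau$. Apply (4.7) for the measure $nG$, with $v=\hat f_\tau$ and $J=\lceil L\nu\rceil$. Its last term is negligible because $m>\beta$, so $\|\hat f_\tau-f_0\|_G^2\gtrsim(L\nu)^{-2\beta}$.

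Hence $\inf_\tau\mathcal R(\tau)\gtrsim\nu^{-2\beta}L^{1-4m}$ with probability tending to one. Lemma A.1 with $\delta\asymp1/L$ completes the proof. ∎

For Theorem 2.5, the posterior of $\tau$ has density proportional to $e^{-(D+\Xi)/2}$ relative to the hyperprior. By (4.8) we may assume $|\Xi|\le D/3$. The integral of this function over $\Lambda_n^c$ is then at most $e^{-C_0\nu_n/3}$.

On $[\tau_n,2\tau_n]$ we have $D\lesssim\nu_n$. This interval has hyperprior mass at least $e^{-C\nu_n}$, because $\tau_n^{-2}\le\nu_n$ and $|\log\tau_n|\lesssim L$. For large $C_0$ the posterior mass of $\Lambda_n$ therefore tends to one. The bounds in Sections 4 and 5 are uniform on $\Lambda_n$, so they carry over to the mixture. ∎

## 7. Proof of Proposition 3.1

Put $r_j=4^{-j}$ and $x_j=1-r_j$ for $j\ge1$. Choose integers $n_j$ with $n_1$ large, $n_{j+1}\ge2n_j$ and $\log n_j\ge1/r_j$. Let $s_j=\tau_{n_j}^{-1/\alpha}$, which is a negative power of $n_j$ and at least $1/n_j$. Let $G$ spread mass $1/n_j$ uniformly over each of the $m$ short intervals
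$$[x_j+2is_j,\ x_j+(2i+1)s_j],\qquad0\le i<m,$$
and mass $1/n_j$ uniformly over $F_j=[x_j+r_j/4,\ x_j+r_j/2]$. Spread the remaining mass uniformly over $[0,1/2]$. The density is bounded, (R) holds, and the gaps $(x_j-r_j,x_j)$ have no mass.

Take $n=n_j$ and write $s=s_j$ and $\hat f=\hat f_{\hat\tau_n}$. With probability bounded away from zero, $[x_j,1]$ contains exactly $m$ design points $y_1<\dots<y_m$, one in each short interval. We work on this event. By Theorem 2.1, Lemma 5.3 and (5.4), we may also assume that $\hat\tau_n\asymp\tau_n$ and $\int_0^1\hat f^2\le L^2\tau_n^2$. Below, the constant $c$ may change from line to line.

Let $R_i$ be the residual at $y_i$. The function $\hat f$ is a combination of the kernels at the design points, with coefficients $\hat\tau_n^2$ times the residuals. Hence, for $t>x_j-r_j$,
$$\hat f^{(m)}(t)=\frac{\hat\tau_n^2}{(m-1)!}\sum_{i=1}^mR_i\,(y_i-t)_+^{m-1}.\tag{7.1}$$
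On the gap, whose length is at least $1/L$, the function $\hat f$ is thus a polynomial of degree less than $2m$. By the $L^2$ bound, its coefficients in powers of $t-x_j$ are $O(L^c\tau_n)$. Comparing with (7.1) gives
$$\Big|\sum_iR_i(y_i-x_j)^l\Big|\lesssim L^c/\tau_n=L^cs^\alpha,\qquad0\le l<m .$$
The Lagrange polynomials of $y_1,\dots,y_m$ have coefficients $O(s^{1-m})$. Therefore $|R_i|\lesssim L^c\sqrt s$, and then $|\hat f^{(m)}|\lesssim L^c\tau_n$ on $[y_1,y_m]$ by (7.1).

To the right of $y_m$ the function $\hat f$ is a polynomial of degree less than $m$, whose coefficient of $t^{m-1}$ is $\hat f^{(m-1)}(y_m)/(m-1)!$. By the two preceding bounds, this coefficient differs by $O(L^cs^{3/2-m})$ from the divided difference of the observations at $y_1,\dots,y_m$. Given the design, that divided difference is normal with standard deviation of order $s^{1-m}$. Outside an event of vanishing probability, the coefficient therefore exceeds $s^{1-m}/L$ in modulus. It follows that
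$$\int_{F_j}\hat f^2\,dG\gtrsim\frac{(r_j/s)^{2m-2}}{nL^2}\ge\frac{\tau_n^{2-1/\alpha}}{nL^{2m}}.$$
Since $\int_{F_j}f_0^2\,dG\lesssim1/n$ is negligible in comparison, the proposition follows. ∎

## Appendix

Both lemmas are of a standard type.

**Lemma A.1.** *If $\xi$ is a Gaussian element of a separable Hilbert space, not necessarily centered, and $r=\mathrm E\|\xi\|^2>0$, then $\mathrm P(\|\xi\|^2\le\delta r)\le2\sqrt\delta$ for all $\delta>0$.*

*Proof.* Let $v$ be the trace of the covariance. Diagonalizing it and using $e^{-x}\le(1+2x)^{-1/2}$ gives
$$\mathrm Ee^{-t\|\xi\|^2}\le(1+2tv)^{-1/2}\exp\Big(-\frac{t(r-v)}{1+2tv}\Big)\le(1+2tr)^{-1/2}.$$
Apply Markov's inequality with $t=1/(\delta r)$. ∎

**Lemma A.2.** *Let $\xi_1,\dots,\xi_k$, with $k\le n$, be i.i.d. in a separable Hilbert space, and suppose $\|\xi_i\|\le1/L$. For large $n$, with probability at least $1-8ne^{-L^2/10}$,*
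$$k\,\mathrm E\langle\xi_1,u\rangle^2\le\|u\|^2+2\sum_i\langle\xi_i,u\rangle^2\qquad\text{for all }u .$$

*Proof.* By passing to an increasing sequence of subspaces we may assume finite dimension. We use the following form of Bernstein's inequality [13, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le b$ and $\sum\mathrm EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+b/3$,
$$\mathrm P\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+bt/3}\Big).$$
Put $\Sigma=k\,\mathrm E\,\xi_1\otimes\xi_1$, $\eta_i=(\Sigma+I)^{-1/2}\xi_i$ and $X_i=\mathrm E\,\eta_i\otimes\eta_i-\eta_i\otimes\eta_i$. We can take $b=L^{-2}$, and for $V$ the matrix $b\Sigma(\Sigma+I)^{-1}$ with its largest eigenvalue raised to $b$. Then $\operatorname{tr}V/\|V\|\le2n$. The choice $t=1/2$ shows that $\Sigma-\sum_i\xi_i\otimes\xi_i\preceq(\Sigma+I)/2$ with the stated probability, which is the assertion. ∎
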